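# On the largest–smallest residual rule with two linear split constraints: unequal weights lose an exponentially small power of n

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bilevel algorithms of Eslamian and Kamandi and of Ceng, Adamu, Shehu and Zhao give weight $1-\gamma$ to the split constraint with the largest residual and weight $\gamma$ to the one with the smallest. We study their rate of convergence for the problem of projecting a point onto the solution set of two linear equations in Hilbert space. We use unit stepsize and no inertia, and assume the standard source condition. When the anchoring parameters are $o(1/n)$, the worst-case convergence exponent equals $1/2$ only for $\gamma=1/2$. For every other $\gamma\in(0,1)$, it falls short of $1/2$ by an amount between $\exp(-c_2/|\gamma-1/2|)$ and $\exp(-c_1/|\gamma-1/2|)$, where $c_1,c_2>0$ are absolute constants. The same two quantities bound the anchoring strength needed to restore the exponent $1/2$.

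2020 *Mathematics Subject Classification.* 47J25; 65J10; 41A25.

*Keywords.* Largest–smallest residual rule; Split constraints; Source condition; Lower bound; Triangular truncation.

## 1. Introduction

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$ be real Hilbert spaces. Take bounded linear operators $\mathcal T_i:\mathcal H\to\mathcal H_i$ and demimetric mappings $S_i:\mathcal H_i\to\mathcal H_i$. The split common fixed point constraints are
$$\mathcal T_ix\in \mathrm{Fix}(S_i),\qquad i=1,\dots,N. \tag{1.1}$$
Eslamian and Kamandi [7] solved a strongly monotone variational inequality over the set defined by (1.1). Ceng, Adamu, Shehu and Zhao [4] added a pseudomonotone variational inequality and a system of equilibrium problems to the constraints. Both papers handle (1.1) in the same way, which we recall in the form given in [4]. Here $f$ is a contraction and $F$ is strongly monotone and Lipschitzian.

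**Algorithm 1.1** (see [4, Algorithm 3.1]).

**Step 1.** Obtain $q_n$ from $x_n$ by a corrected inertial step, an equilibrium step and a subgradient extragradient step.

**Step 2.** Put $r_i=(I-S_i)\mathcal T_iq_n$. Let $i_n$ maximize and $j_n$ minimize $\|r_i\|$.

**Step 3.** Put $z_n=q_n-(1-\gamma_n)\tau_{n,i_n}\mathcal T_{i_n}^*r_{i_n}-\gamma_n\tau_{n,j_n}\mathcal T_{j_n}^*r_{j_n}$.

**Step 4.** Put $x_{n+1}=\sigma_nf(x_n)+(I-\sigma_n\alpha F)z_n$.

Strong convergence is proved in [4, Theorem 3.1] for all weights $\gamma_n$ that stay away from $0$ and $1$. No rate is given, and the examples there use $\gamma_n=2/3$ and $\gamma_n=1/2$. We ask what rate can be added to that theorem, and whether the weight affects it.

For linear equations, the benchmark is the $O(n^{-1/2})$ error of Landweber iteration when the initial error lies in the range of the adjoint [6]. Reich and Zalas [12] proved this rate for cyclic projections onto subspaces. Borodin and Kopecká [3] proved it for remotest projections onto two subspaces and asked what happens for more. For greedy approximation from general dictionaries, the exponent $1/6$ of DeVore and Temlyakov [5] was raised to $0.182\ldots$ by Sil'nichenko [13]. Klusowski and Siegel [9] showed that this is sharp, using a new dictionary element at every step. Rates for anchored iterations under Hölder error bounds appear in [2]. None of these results covers a rule that uses the same two equations at every step and only exchanges their weights.

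We treat this case, with unit stepsize and without inertia. Let $\gamma_n=\gamma\in(0,1)$, $\beta=|\gamma-1/2|$ and $n\sigma_n\to c\in[0,\infty)$. Let $\rho$ be the worst-case convergence exponent under the source condition. Theorem 4.2 gives absolute constants $c_1,c_2>0$ such that
$$\min\{\tfrac12,\ \tfrac12+c-e^{-c_1/\beta}\}\le\rho\le\min\{\tfrac12,\ \tfrac12+c-e^{-c_2/\beta}\}, \tag{1.2}$$
where the exponentials are read as $0$ if $\beta=0$. Thus, when $c=0$, any preference for either residual costs a power of $n$. Yet the loss in the exponent vanishes faster than every power of $\beta$.

The exponential scale comes from the logarithmic growth of triangular truncation. Our error estimate uses the Rademacher–Menshov argument (see [10]) and a discrete analogue of a splitting from endpoint weighted maximal regularity [1]. Our slow instance combines Toeplitz matrices with a lacunary diagonal, in the spirit of McIntosh's example [11]. Fackler [8] showed that rough time dependence can destroy regularity for evolution equations. Here the time dependence takes only two values and must be produced by the algorithm itself.

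Sect. 2 contains three auxiliary lemmas. Sect. 3 proves the error estimate, and Sect. 4 constructs the slow instance and deduces (1.2).

## 2. Preliminaries

The letter $C$ denotes absolute constants. Fix integers $h\ge1$ and $L\ge2$. Divide the integer interval $\mathbb I=[h,2^Lh)$ into the blocks $\mathbb I_j=[2^jh,2^{j+1}h)$, $0\le j<L$. For $\phi\in\mathbf R^{\mathbb I}$, put
$$|\phi|_*^2=\max_j\sum_{n\in\mathbb I_j}\frac{\phi_n^2}{n},\qquad |\phi|_2^2=\sum_{n\in\mathbb I}\frac{\phi_n^2}{n}.$$
Then $|\phi|_*\le\max_n|\phi_n|$ and $|\phi|_2^2\le L|\phi|_*^2$. For a sequence $g=(g_n)_{n\in\mathbb I}$ in a Hilbert space $\mathcal K$, put
$$g[\phi]=\sum_n\phi_ng_n,\qquad \mathsf P(g)=\sup_{|\phi|_*\le1}\|g[\phi]\|,\qquad \mathsf Q(g)^2=\sum_n n\|g_n\|^2,\qquad \mathsf N=\mathsf P+\mathsf Q .$$
We call a family $(\phi^\lambda)_{0\le\lambda\le1}$ in $\mathbf R^{\mathbb I}$ *admissible* if $|\phi^0|_*\le1$ and
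$$\Big|\sum_{i=1}^r\epsilon_i(\phi^{\lambda_i}-\phi^{\lambda_{i-1}})\Big|_*\le1\quad\text{whenever }\lambda_0<\dots<\lambda_r\text{ and }|\epsilon_i|\le1.$$

**Lemma 2.1.** Let $E_\lambda$ be finitely many mutually orthogonal projections on $\mathcal K$, indexed by points of $[0,1]$. For every admissible family,
$$\Big\|\sum_\lambda E_\lambda\, g[\phi^\lambda]\Big\|\le(1+\lceil\log_2L\rceil)\,\mathsf P(g)+\mathsf Q(g).$$

*Proof.* Averaging over the signs $\epsilon_i=\pm1$ gives, for every increasing sequence $(\lambda_i)$,
$$\sum_i|\phi^{\lambda_i}-\phi^{\lambda_{i-1}}|_2^2\le L,\qquad \sum_i\|g[\phi^{\lambda_i}]-g[\phi^{\lambda_{i-1}}]\|^2\le\mathsf P(g)^2. \tag{2.1}$$
Put $\lambda_0=0$. Let $\lambda_{i+1}$ be the least index $\lambda>\lambda_i$ of a projection with $|\phi^\lambda-\phi^{\lambda_i}|_2>1$. By (2.1), this process stops at some $\lambda_r$ with $r<L$. Set $\lambda_{r+1}=\infty$, and let $F_i$ be the sum of the $E_\lambda$ with $\lambda_i\le\lambda<\lambda_{i+1}$.

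Replace $\phi^\lambda$ by $\phi^{\lambda_i}$ on each of these intervals. By orthogonality and the Cauchy–Schwarz inequality, the squared norm of the resulting error is at most $\sum_\lambda\sum_nn\|E_\lambda g_n\|^2\le\mathsf Q(g)^2$.

It remains to estimate $\sum_iF_i\psi_i$, where $\psi_i=g[\phi^{\lambda_i}]$. With $i(l)=2^l\lfloor i/2^l\rfloor$, we have
$$\psi_i=\psi_0+\sum_{0\le l<\lceil\log_2L\rceil}(\psi_{i(l)}-\psi_{i(l+1)}).$$
The term $\psi_0$ contributes at most $\mathsf P(g)$. For fixed $l$, group the indices $i$ by the value of $i(l)$. The nonzero differences are $\psi_{(2a+1)2^l}-\psi_{2a2^l}$. They are increments over disjoint intervals, and they are multiplied by mutually orthogonal projections. By (2.1), each $l$ contributes at most $\mathsf P(g)$. ∎

Put $k_j(\lambda)=\lambda(1-\lambda)^{j-1}$ for $j\ge1$, and $k_j=0$ for $j\le0$.

**Lemma 2.2.** Let $\epsilon:[0,1]\to[-1,1]$ be measurable, and put $\omega_j=\int_0^1\epsilon(\lambda)k_j'(\lambda)\,d\lambda$. The matrix $(\omega_{n-m}-\omega_{n+m})_{m,n\in\mathbb I}$ has norm at most $C$ with respect to both $|\cdot|_*$ and $|\cdot|_2$.

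*Proof.* For $|z|<1$, we have $\sum_jk_j(\lambda)z^j=\lambda z/((1-\lambda)(1-z)+\lambda)$. Differentiating in $\lambda$ and using $\mathrm{Re}(1-z)>0$, we get
$$\Big|\sum_j\omega_jz^j\Big|\le\int_0^1\frac{|1-z|\,d\lambda}{(1-\lambda)^2|1-z|^2+\lambda^2}=\frac\pi2.$$
Hence our matrix has norm at most $\pi$ on unweighted $\ell^2$. With respect to $|\cdot|_2$, its block from $\mathbb I_i$ to $\mathbb I_j$ therefore has norm at most $C2^{(i-j)/2}$. We use this bound for $i\le j+1$.

For $l\ge1$, the function $k_l-k_{l+1}=\lambda^2(1-\lambda)^{l-1}$ is unimodal and at most $4/l^2$. So $|\omega_l-\omega_{l+1}|\le8/l^2$, and
$$|\omega_{n-m}-\omega_{n+m}|\le64m/n^2\qquad(n\ge2m).$$
For $i\ge j+2$, the squared Hilbert–Schmidt norm of the block is thus at most $C\sum_{m\in\mathbb I_j}m\sum_{n\in\mathbb I_i}n^{-3}\le C4^{j-i}$. Every block now has norm at most $C2^{-|i-j|/2}$, and both assertions follow. ∎

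The last lemma provides a one-sided probability distribution whose Fourier transform is almost real.

**Lemma 2.3.** There is a probability vector $q$, supported on the odd integers in $[1,4^L)$, with $8^{-L}\le q_l\le2^{-L}$ at each of them, such that the real and imaginary parts $U,V$ of $\sum_lq_le^{\mathrm il\theta}$ satisfy
$$V^2\le\frac{400(1-U^2)}{L^2}+\frac{512}{L^4}.$$

*Proof.* For $1\le r\le L$, put $n_r=2^{2L-r}$. Mix the uniform distributions on $\{1,3,\dots,2n_r-1\}$ with weights $2r/(L(L+1))$. The bounds on $q_l$ are immediate.

If $\sin\theta=0$, then $V=0$. Otherwise put $X_r=n_r|\sin\theta|$. The $r$th distribution has transform $e^{\mathrm in_r\theta}\sin(n_r\theta)/(n_r\sin\theta)$. Its modulus is at most $\min\{1,1/X_r\}$, and its imaginary part has modulus at most $\min\{X_r,1/X_r\}$. Let $d$ be the number of $r$ with $X_r\ge2$. Since $X_{r+1}=X_r/2$,
$$1-|U|\ge\frac{d(d+1)}{2L(L+1)},\qquad |V|\le\frac{2}{L(L+1)}\Big(\sum_{r\le d}r2^{r-d-1}+\sum_{r>d}r2^{d+2-r}\Big)\le\frac{10d+16}{L(L+1)}.$$
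Now use $(10d+16)^2\le200d^2+512$ and $1-|U|\le1-U^2$. ∎

## 3. Main Results

Given $u\in\mathcal H$ and $b_i\in\mathcal H_i$, put $\Omega=\{x:\mathcal T_1x=b_1,\ \mathcal T_2x=b_2\}$. We consider the bilevel problem
$$\text{find }x^*\in\Omega\text{ with }\langle x^*-u,\,x-x^*\rangle\ge0\quad\forall x\in\Omega,$$
whose solution is the metric projection $x^*=P_\Omega u$. Our assumptions are as follows.

**(C1)** $0<\|\mathcal T_i\|\le1$ for $i=1,2$, and $\Omega\ne\emptyset$.

**(C2)** (Source condition.) Both $u-x^*$ and $x_1-x^*$ belong to $\mathrm{ran}\,\mathcal T_1^*+\mathrm{ran}\,\mathcal T_2^*$.

**(C3)** $\sigma_n\in[0,1)$ and $n\sigma_n\to c\in[0,\infty)$.

By (C3), $\pi_n:=\prod_{m<n}(1-\sigma_m)=n^{-c+o(1)}$.

**Algorithm 3.1.** Take $x_1\in\mathcal H$ and $\gamma_n\in[0,1]$. For $n\ge1$, proceed as follows.

**Step 1.** Order $\{i_n,j_n\}=\{1,2\}$ so that $\|\mathcal T_{i_n}x_n-b_{i_n}\|\ge\|\mathcal T_{j_n}x_n-b_{j_n}\|$. In a tie, either order may be used.

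**Step 2.** Put $z_n=x_n-(1-\gamma_n)\mathcal T_{i_n}^*(\mathcal T_{i_n}x_n-b_{i_n})-\gamma_n\mathcal T_{j_n}^*(\mathcal T_{j_n}x_n-b_{j_n})$.

**Step 3.** Put $x_{n+1}=\sigma_nu+(1-\sigma_n)z_n$.

**Remark 3.1.** This is a special case of [4, Algorithm 3.1]. In the notation of that paper, take the whole space as feasible set, and put
$$A=B_i=0,\quad \Theta_i=0,\quad \bar\alpha=\bar\beta=0,\quad F=I,\quad \alpha=1,\quad f\equiv u,\quad S_i\equiv b_i.$$
Constant mappings are $(-1)$-demimetric, so the stepsize $\tau_{n,i}=1$ is permitted. The hypotheses of [4, Theorem 3.1] hold if, in addition, $\gamma_n=\gamma\in(0,1)$, $\sigma_n>0$ and $\sum\sigma_n=\infty$.

For the rest of this section, fix $0<\beta<1/2$ and suppose that $|\gamma_n-1/2|\le\beta$. Put $\mathcal K=\mathcal H_1\oplus\mathcal H_2$ and
$$\mathcal Tx=2^{-1/2}(\mathcal T_1x,\mathcal T_2x),\qquad K=\mathcal T\mathcal T^*,\qquad J=I\oplus(-I).$$
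Then $0\le K\le I$, and Step 2 becomes
$$z_n-x^*=\big(I-\mathcal T^*(I+s_nJ)\mathcal T\big)(x_n-x^*),\qquad s_n=\pm(1-2\gamma_n).$$
We therefore study the recursion
$$y_{n+1}=y_n-(I+s_nJ)g_n+w_n,\qquad g_n=Ky_n, \tag{3.1}$$
for an arbitrary real sequence with $|s_n|\le2\beta$.

**Lemma 3.1.** Every solution of (3.1) satisfies
$$\|\mathcal T^*y_{n+1}\|^2\le\|\mathcal T^*y_n\|^2-(1-2\beta)\|g_n\|^2+\frac{\|w_n\|^2}{1-2\beta}.$$

*Proof.* Put $d=y_n-y_{n+1}$. Since $\|\mathcal T\|\le1$, the left side is at most $\|\mathcal T^*y_n\|^2-\|g_n\|^2+\|d-g_n\|^2$. By convexity,
$$\|d-g_n\|^2\le(2\beta\|g_n\|+\|w_n\|)^2\le2\beta\|g_n\|^2+\|w_n\|^2/(1-2\beta).\qquad∎$$

**Lemma 3.2.** Let $h$, $L$ and $\mathbb I$ be as in Sect. 2.

(i) For integers $1\le r\le h$ and $v\in\mathcal K$, the sequence $g_n=K(I-K)^{n-r}v$ satisfies $\mathsf N(g)\le3(\|v\|^2+r\|\mathcal T^*v\|^2)^{1/2}$.

(ii) Put $(\mathcal Mg)_n=\sum_{m\in\mathbb I}k_{n-m}(K)g_m$. There is an absolute constant $C_0$ such that $\mathsf N(\mathcal Mg)\le C_0(\log L)\,\mathsf N(g)$ for all $g$.

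*Proof.* (i) For $0\le\lambda\le1$, we have
$$\sum_{n\ge r}n\lambda^2(1-\lambda)^{n-r}\le1+r\lambda. \tag{3.2}$$
The spectral theorem gives $\mathsf Q(g)^2\le\langle(I+rK)v,v\rangle$.

Let $|\phi|_*\le1$, and extend $\phi$ by zero. Then $\sum_{m\le n}\phi_m^2\le4n$ for all $n\ge1$. The Cauchy–Schwarz inequality, summation by parts and (3.2) give
$$\Big(\sum_{n\ge r}\phi_n\lambda(1-\lambda)^{n-r}\Big)^2\le\sum_{n\ge r}\phi_n^2\lambda(1-\lambda)^{n-r}\le4(1+r\lambda).$$
Thus $\mathsf P(g)^2\le4\langle(I+rK)v,v\rangle$.

(ii) Only finitely many polynomials in $K$ occur. By approximation in norm, we may assume that $K=\sum_\lambda\lambda E_\lambda$ has finite spectrum. Since $k_{n+m}(\lambda)=k_n(\lambda)(1-\lambda)^m$, we have $\mathcal Mg=g'+g''$, where
$$g'_n=\sum_m(k_{n-m}-k_{n+m})(K)g_m,\qquad g''_n=K(I-K)^{n-1}v,\qquad v=\sum_m(I-K)^mg_m.$$
The family $\phi^\lambda_m=(1-\lambda)^m$ is admissible, because each coordinate is monotone with values in $[0,1]$. Part (i) and Lemma 2.1 yield $\mathsf N(g'')\le C\|v\|\le C(\log L)\mathsf N(g)$.

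Let $B^\lambda=(k_{n-m}(\lambda)-k_{n+m}(\lambda))_{m,n}$, so that $B^0=0$. Lemma 2.2 applies to $B^\lambda$ and to every sum $\sum_i\epsilon_i(B^{\lambda_i}-B^{\lambda_{i-1}})$ with increasing $\lambda_i$ and $|\epsilon_i|\le1$. Hence $(B^\lambda\phi/C)_\lambda$ is admissible whenever $|\phi|_*\le1$. Since
$$g'[\phi]=\sum_\lambda E_\lambda\, g[B^\lambda\phi],$$
Lemma 2.1 gives $\mathsf P(g')\le C(\log L)\mathsf N(g)$.

Finally, by duality, the transpose of $B^\lambda$ has norm at most $C$ on $\ell^2$ with weight $n$. Applying this in each eigenspace gives $\mathsf Q(g')\le C\mathsf Q(g)$. ∎

**Lemma 3.3.** Suppose that (3.1) holds with $w_n=0$ for $n\ge h$. Put $\mathcal D_n^2=\|y_n\|^2+n\|\mathcal T^*y_n\|^2$.

(i) If $L\ge2$ and $4C_0\beta\log L\le1$, then $\mathcal D_n\le22\mathcal D_h$ for $h\le n\le2^Lh$.

(ii) There is an absolute constant $c_1>0$ such that, with $\delta_1=e^{-c_1/\beta}$,
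$$\sqrt n\,\|\mathcal T^*y_n\|\le22(n/h)^{\delta_1}\mathcal D_h\qquad\forall n\ge h.$$

*Proof.* (i) On $\mathbb I$, variation of constants gives
$$g=g^0-\mathcal M\tilde g,\qquad g^0_n=K(I-K)^{n-h}y_h,\qquad \tilde g_n=s_nJg_n.$$
The $s_n$ are scalars and $J$ is a fixed isometry, so $\|\tilde g[\phi]\|=\|g[s\phi]\|$. It follows that $\mathsf N(\tilde g)\le2\beta\mathsf N(g)$. Lemma 3.2 now gives $\mathsf N(g)\le3\mathcal D_h+\frac12\mathsf N(g)$, that is, $\mathsf N(g)\le6\mathcal D_h$. Summing (3.1), we obtain
$$\|y_n\|\le\|y_h\|+2\mathsf P(g)\le13\mathcal D_h\qquad(h\le n\le2^Lh).$$

By Lemma 3.1, $\|\mathcal T^*y_n\|$ is nonincreasing for $n\ge h$. So $n\|\mathcal T^*y_n\|^2\le2\mathcal D_h^2$ if $n<2h$. Otherwise choose $j$ with $2^{j+1}h\le n<2^{j+2}h$. Some $m\in\mathbb I_j$ satisfies $\|g_m\|\le4\mathsf Q(g)/n$, and hence
$$n\|\mathcal T^*y_n\|^2\le n\|\mathcal T^*y_m\|^2=n\langle y_m,g_m\rangle\le312\,\mathcal D_h^2.$$
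Since $13^2+312<22^2$, this proves (i).

(ii) Put $L=\lfloor e^{1/(4C_0\beta)}\rfloor$. There is an absolute $\beta_0>0$ such that $\beta\le\beta_0$ implies $L\ge2$ and $5/L\le e^{-1/(8C_0\beta)}$. For such $\beta$, repeated use of (i) gives $\mathcal D_n\le22(n/h)^{5/L}\mathcal D_h$.

Take $c_1=\min\{1/(8C_0),\beta_0\log2\}$. For $\beta>\beta_0$ we then have $\delta_1\ge1/2$, and the assertion follows from the monotonicity of $\|\mathcal T^*y_n\|$. ∎

**Theorem 3.1.** Assume (C1)–(C3), and let $|\gamma_n-1/2|\le\beta$ with $0<\beta<1/2$. With $\delta_1=e^{-c_1/\beta}$, every sequence generated by Algorithm 3.1 satisfies
$$\|x_n-x^*\|\le n^{-1/2+\max\{\delta_1-c,\,0\}+o(1)}.$$

*Proof.* Write $x_1-x^*=\mathcal T^*y_1$ and $u-x^*=\mathcal T^*w$. Then $x_n-x^*=\pi_n\mathcal T^*y_n$, where $y_n$ solves (3.1) with $w_n=(\sigma_n/\pi_{n+1})w$. For any fixed $\varepsilon>0$, we have $\|w_n\|=O(n^{c+\varepsilon-1})$.

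Keep the sequence $(s_n)$ produced by the algorithm fixed. By linearity,
$$y=y^{(0)}+\sum_{h=1,2,4,\dots}y^{(h)}.$$
Here $y^{(0)}$ is the unforced solution starting from $y_1$, while $y^{(h)}$ starts from zero and is forced by $w_n$ only for $h\le n<2h$. Lemma 3.3 gives $\sqrt n\|\mathcal T^*y_n^{(0)}\|=O(n^{\delta_1})$.

The solution $y^{(h)}$ vanishes for $n\le h$. By Lemma 3.1,
$$\max_{n\le2h}\|\mathcal T^*y_n^{(h)}\|^2+\sum_{n<2h}\|Ky_n^{(h)}\|^2=O(h^{2c+2\varepsilon-1}).$$
Summing (3.1) and using the Cauchy–Schwarz inequality, we also get $\|y_{2h}^{(h)}\|=O(h^{c+\varepsilon})$. Applying Lemma 3.3 from time $2h$ onwards, we find that, uniformly in $h\le n$,
$$\sqrt n\,\|\mathcal T^*y_n^{(h)}\|=O\big((n/h)^{\delta_1}h^{c+\varepsilon}\big)=O\big(n^{\max\{\delta_1,\,c+\varepsilon\}}\big).$$
There are $O(\log n)$ such terms. Since $\pi_n=n^{-c+o(1)}$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

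## 4. A Slow Instance and Sharpness

Fix $\gamma_n=\gamma\in[0,1]\setminus\{1/2\}$, and put
$$\kappa=\tfrac12-\gamma,\qquad \beta=|\kappa|,\qquad L=\lceil100/\beta\rceil,\qquad \epsilon=\beta^2/64,\qquad \eta=\epsilon/2.$$
Then $L\ge200$ and $\eta\ge L^{-2}$. Take $q,U,V$ from Lemma 2.3, and put $\ell_l=(1+\epsilon)q_l$.

We work in $\ell^2$ with basis $e_1,e_2,\dots$. For a vector $\xi$, we write $\xi_{<j}$, $\xi_{\ge j}$ and so on for its coordinate truncations, and $\|\xi\|_1$ for its $\ell^1$ norm. The notation $X\lesssim X'$ means $X\le2^{CL}X'$ with an absolute constant $C$.

The instance will empty the coordinates one at a time. After a rescaling, the content of each coordinate passes to later ones, multiplied by about $\sum_l\ell_l=1+\epsilon$.

**Lemma 4.1.** There are real symmetric matrices $W,D$ of bandwidth at most $2\cdot4^L$ such that, for all $j\ge1$:

(a) $\epsilon I\le W\le3I$ and $-\beta W\le D\le\beta W$;

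(b) $(W+(-1)^jD)e_j=e_j-\sum_l\ell_le_{j+l}$;

(c) $\|((W-(-1)^jD)e_j)_{<j}\|\le2^{1-L/2}$;

(d) $(-1)^j\langle D\xi,\xi\rangle/\kappa>0$ whenever $|\xi_j|>70\|\xi-\xi_je_j\|$.

*Proof.* We construct the matrices on $\ell^2(\mathbf Z)$. All four properties survive compression to the positive indices.

Put $t=1-U^2$ and $\chi=1+4\epsilon-\kappa t/4$. Let $\Lambda$ be convolution by $\ell$, let $B$ be the convolution with symbol $\chi$, and let $Ze_j=(-1)^je_j$. Since $q$ is supported on odd integers, $Z$ anticommutes with $\Lambda$ and $\Lambda^*$ and commutes with $B$. Therefore
$$W=\tfrac12(I+B-\Lambda-\Lambda^*),\qquad D=\tfrac12(I-B-\Lambda+\Lambda^*)Z$$
are real and symmetric. They satisfy (b), and $(W-(-1)^jD)e_j=(B-\Lambda^*)e_j$. With normalized measure on the circle, $\int U^4\le\int U^2\le\|q\|^2\le2^{-L}$. Parseval's identity now gives (c).

The symbol of $W$ is $\widehat W=\frac12(1+\chi-2(1+\epsilon)U)$. We have
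$$1+\chi-2(1+\epsilon)|U|\ge2\epsilon+\tfrac78t,\qquad 1+\chi+2(1+\epsilon)|U|\ge\tfrac{15}8.$$
Thus $\epsilon\le\widehat W\le3$ and $4\widehat W(\theta)\widehat W(\theta+\pi)\ge3\epsilon+t$. By Lemma 2.3, the symbol $d$ of $DZ$ satisfies
$$4|d|^2=(1-\chi)^2+4(1+\epsilon)^2V^2\le32\epsilon^2+\frac{\beta^2t}8+\frac{2000t}{L^2}+\frac{2560}{L^4}\le\beta^2(3\epsilon+t).$$
Hence the Cauchy–Schwarz inequality yields
$$|\langle D\xi,\xi\rangle|\le\int|d(\theta)|\,|\hat\xi(\theta+\pi)|\,|\hat\xi(\theta)|\le\beta\langle W\xi,\xi\rangle,$$
which proves (a).

Finally, $\|D/\kappa\|\le3$ and $(-1)^jD_{jj}/\kappa=\frac18\int t-2\epsilon/\kappa\ge\frac1{10}$. With $\zeta=\xi-\xi_je_j$, the quantity in (d) is therefore at least $\xi_j^2/10-6|\xi_j|\|\zeta\|-3\|\zeta\|^2$, which is positive. ∎

Let $R=2^{C_1L}$, where $C_1$ is a sufficiently large absolute integer. The constants in $\lesssim$ will not depend on $C_1$. Put $M=R^5$ and $\Delta=\mathrm{diag}(M^j)$, and define
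$$\Gamma_1=W+\frac D{2\kappa},\qquad \Gamma_2=W-\frac D{2\kappa},\qquad \mathcal T_i=\Gamma_i^{1/2}\Delta^{-1/2}. \tag{4.1}$$
By (a), the matrices $\Gamma_1,\Gamma_2$ and $W\pm D$ all lie between $\eta I$ and $5I$. So each $\mathcal T_i$ is compact and injective, and $\|\mathcal T_i\|^2\le5/M\le1$.

Take $b_1=b_2=u=0$ and $x_1=\Delta^{-1/2}e_1$. For now, let $\sigma_n=0$. Every $x_n$ has finite support, so we may put
$$p(n)=\Delta^{1/2}x_n,\qquad \xi(n)=\Delta^{-1/2}x_n.$$
Since $\|\mathcal T_1x_n\|^2-\|\mathcal T_2x_n\|^2=\langle D\xi(n),\xi(n)\rangle/\kappa$, Algorithm 3.1 becomes
$$p(n+1)=p(n)-W_n\xi(n),\qquad W_n=W\pm D, \tag{4.2}$$
where the sign is that of $\langle D\xi(n),\xi(n)\rangle/\kappa$ and is arbitrary in a tie.

Put $t_1=1$ and $t_{j+1}=t_j+RM^j$. We call $[t_j,t_{j+1})$ the $j$th *phase*. Write
$$\hat p_j=p_j(t_j),\qquad \mathcal E_l(n)=\sum_{i\le l}M^i\xi_i(n)^2=\sum_{i\le l}M^{-i}p_i(n)^2.$$

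**Lemma 4.2.** Let $a>0$. Suppose that $\|p_{\ge j}(t_j)\|_1\le3a$ and $\mathcal E_{j-1}(t_j)\le a^2R^{-2}M^{-j}$. Then $\mathcal E_j(t_{j+1})\le a^2R^{-2}M^{-j-1}$, and
$$p_l(t_{j+1})=p_l(t_j)+\ell_{l-j}\hat p_j+r_{j,l}\quad(l>j),\qquad \sum_{l>j}|r_{j,l}|\lesssim R^{-1/2}a. \tag{4.3}$$

*Proof.* By homogeneity, we may take $a=1$. Put $\mu=M^j$. For $l\ge0$, let $F_l=(W_n\xi_{>l})_{\le l}$, all evaluated at time $n$. Expanding (4.2) and using $M\ge100/\eta$, we get
$$\begin{aligned}
\mathcal E_l(n+1)-\mathcal E_l(n)&\le-2\eta\|\xi_{\le l}\|^2+2\|\xi_{\le l}\|\|F_l\|+M^{-1}\big(50\|\xi_{\le l}\|^2+2\|F_l\|^2\big)\\
&\le-\eta\|\xi_{\le l}\|^2+3\eta^{-1}\|F_l\|^2.
\end{aligned}\tag{4.4}$$
The bandwidth bound also gives
$$\|(W_n\zeta)_{\ge j}\|_1\lesssim\|\zeta_{\le j}\|+\|\zeta_{>j}\|_1 \tag{4.5}$$
for every finitely supported $\zeta$. The rest of the proof has three steps.

**Step 1. The later coordinates stay small.** We claim that $\|p_{>j}(n)\|_1\le R$ throughout the phase. This holds at $t_j$. Suppose that it holds for $t_j\le n<n'$, where $n'\le t_{j+1}$. For these $n$,
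$$\|\xi_{>j}(n)\|_1\le R^{-4}\mu^{-1}. \tag{4.6}$$
We have $\mathcal E_j(t_j)\le10/\mu$ and $\|F_j\|\le5\|\xi_{>j}\|$. Summing (4.4) with $l=j$ over these $n$ gives $\sum_n\|\xi_{\le j}\|^2\lesssim1/\mu$. Since there are at most $R\mu$ terms, $\sum_n\|\xi_{\le j}\|\lesssim R^{1/2}$. By (4.2), (4.5) and (4.6), $\|p_{>j}(n')\|_1\lesssim R^{1/2}$. For large $C_1$, this proves the claim by induction.

So (4.6) holds throughout the phase. Using $\|\xi_{\le j}\|^2\ge\mathcal E_j/\mu$ in (4.4), we obtain
$$\mu\,\mathcal E_j(t_{j+1})\le10e^{-\eta R}+75\eta^{-2}R^{-8}\le R^{-7}.$$
This is the first assertion. It also shows that $|p_j(t_{j+1})|\le R^{-7/2}$.

**Step 2. The earlier coordinates are small on average.** Call a step *regular* if $W_n=W+(-1)^jD$. At a regular step, $(W_ne_j)_{<j}=0$ by (b). At any other step, (d) gives
$$|\xi_j|\le70(\|\xi_{<j}\|+\|\xi_{>j}\|). \tag{4.7}$$
Since $140\cdot2^{-L/2}\le\eta/4$, property (c) shows that in both cases
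$$\|F_{j-1}\|\le\tfrac\eta4\|\xi_{<j}\|+6\|\xi_{>j}\|.$$
Thus (4.4) yields
$$\mathcal E_{j-1}(n+1)-\mathcal E_{j-1}(n)\le-\tfrac\eta2\|\xi_{<j}\|^2+216\eta^{-1}\|\xi_{>j}\|^2.$$
Summing over the phase gives $\sum_n\|\xi_{<j}\|^2\lesssim R^{-2}/\mu$. By the Cauchy–Schwarz inequality and (4.6),
$$\sum_{t_j\le n<t_{j+1}}\big(\|\xi_{<j}\|+\|\xi_{>j}\|_1\big)\lesssim R^{-1/2}. \tag{4.8}$$

**Step 3. The content of coordinate $j$ is passed on.** Put $v=e_j-\sum_l\ell_le_{j+l}$. At every step of the phase,
$$\|(W_n\xi)_{\ge j}-\xi_jv\|_1\lesssim\|\xi_{<j}\|+\|\xi_{>j}\|_1.$$
For regular steps this follows from (b) and (4.5), and for the others from (4.5) and (4.7). Let $X$ be the sum of $\xi_j(n)$ over the phase. By (4.8),
$$\|p_{\ge j}(t_{j+1})-p_{\ge j}(t_j)+Xv\|_1\lesssim R^{-1/2}.$$
The $j$th coordinate and Step 1 give $|X-\hat p_j|\lesssim R^{-1/2}$. The remaining coordinates then give (4.3). ∎

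**Theorem 4.1.** There is an absolute constant $c_2>0$ with the following property. Let $\gamma\in[0,1]\setminus\{1/2\}$ and $\delta_2=e^{-c_2/|\gamma-1/2|}$. There are compact injective operators $\mathcal T_1,\mathcal T_2$ on $\ell^2$, of norm at most $1$, and a point $x_1=\mathcal T_1^*y$ with $\|y\|\le1$, such that every run of Algorithm 3.1 with $\gamma_n=\gamma$, $b_1=b_2=u=0$ and any $\sigma_n\in[0,1)$ satisfies
$$\|x_n-x^*\|\ge\delta_2\,\pi_n\,n^{-1/2+\delta_2}\qquad\forall n\ge1.$$

*Proof.* We use (4.1), for which $x^*=0$. Steps 1 and 2 of the algorithm commute with multiplication by positive scalars. Hence $x_n/\pi_n$ is a run with $\sigma_n=0$, and it suffices to treat that case.

Put $m=4^L$, $\lambda=8^{-L}$ and $\nu=\lambda^2\epsilon/16$. Take $C_1$ so large that the error sum in (4.3) is at most $\nu^2a/4$. Let $a_j=\hat p_1+\dots+\hat p_j$, with $a_j=0$ for $j\le0$. Then $a_1=1$. We prove by induction on $j$ that Lemma 4.2 applies to phase $j$ with $a=a_j$, and that
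$$\hat p_{j+1}\ge\nu a_j. \tag{4.9}$$

Assume both statements for all earlier phases. Then $\hat p_1,\dots,\hat p_j$ are positive, and $a_{i+1}\ge(1+\nu)a_i$ for $i<j$. Consequently,
$$\frac{\nu^2}4\sum_{i\le j}a_i\le\frac\nu2a_j. \tag{4.10}$$
Adding (4.3) over the earlier phases gives
$$\|p_{\ge j}(t_j)\|_1\le1+(1+\epsilon)a_{j-1}+\tfrac\nu2a_j\le3a_j.$$
The required bound on $\mathcal E_{j-1}(t_j)$ comes from the preceding phase, and is trivial for $j=1$. Thus Lemma 4.2 applies to phase $j$. By (4.3) and (4.10),
$$\hat p_l=\sum_{i<l}\ell_{l-i}\hat p_i+\varrho_l\quad(2\le l\le j+1),\qquad \sum_{l=2}^{j+1}|\varrho_l|\le\frac\nu2a_j. \tag{4.11}$$
Summation over $l\le j$ gives $a_j\ge(1+\epsilon)a_{j-m}-\nu a_j/2$. Since $\nu\le\epsilon\le1$, it follows that $a_j-a_{j-m}\ge\epsilon a_j/4$.

Write $a_j-a_{j-m}=\Sigma_0+\Sigma_1$, where $\Sigma_0$ collects the terms $\hat p_i$ with $j-i$ even and $\Sigma_1$ those with $j-i$ odd. Recall that $\ell_l\ge\lambda$ for every odd $l\in[1,m)$. By (4.11),
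$$\Sigma_0\ge\hat p_j\ge\lambda\Sigma_1-\tfrac\nu2a_j,\qquad \hat p_{j+1}\ge\lambda\Sigma_0-\tfrac\nu2a_j.$$
Adding $\Sigma_0\ge\lambda\Sigma_0$ to the first inequality gives $\Sigma_0\ge(\lambda\epsilon/8-\nu/4)a_j$. The second then gives
$$\hat p_{j+1}\ge(\lambda^2\epsilon/8-\nu)a_j=\nu a_j.$$
This completes the induction.

Put $\delta=\log(1+\nu)/\log M<1/2$. By (4.9), $\hat p_{j+1}\ge\nu M^{(j-1)\delta}$. The norms $\|x_n\|$ are nonincreasing, and $t_j\ge M^{j-1}$. So for $t_j\le n<t_{j+1}$,
$$\|x_n\|\ge\hat p_{j+1}M^{-(j+1)/2}\ge\frac\nu M\,M^{-(j-1)(1/2-\delta)}\ge\frac\nu M\,n^{-1/2+\delta}.$$
Finally, $x_1=\mathcal T_1^*\Gamma_1^{-1/2}e_1$, so multiplying $x_1$ by $\sqrt\eta$ achieves $\|y\|\le1$. Now that $C_1$ is fixed, both $\delta$ and $\nu\sqrt\eta/M$ are at least $2^{-CL}$. Since $L\le101/\beta$, the theorem follows. ∎

Fix $\gamma$ and $(\sigma_n)$. Let $\rho$ be the supremum of all $r$ such that $\|x_n-x^*\|=O(n^{-r})$ for every run of Algorithm 3.1 with $\gamma_n=\gamma$, on all data satisfying (C1) and (C2).

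**Theorem 4.2.** Let $\gamma\in(0,1)$ and $\beta=|\gamma-1/2|$, and assume (C3). Then (1.2) holds. In particular, $\rho=1/2$ for $\gamma=1/2$. For $\gamma\ne1/2$:

(i) if $c=0$, then $e^{-c_2/\beta}\le\frac12-\rho\le e^{-c_1/\beta}$;

(ii) $\rho<1/2$ if $c<e^{-c_2/\beta}$, and $\rho=1/2$ if $c\ge e^{-c_1/\beta}$.

*Proof.* Theorem 3.1 gives the left inequality in (1.2). For $\gamma=1/2$, apply that theorem with arbitrarily small positive $\beta$. For $\gamma\ne1/2$, Theorem 4.1 gives $\rho\le\frac12+c-e^{-c_2/\beta}$.

It remains to show that $\rho\le1/2$, for which the usual diagonal example suffices. Take $\mathcal T_1=\mathcal T_2=\mathrm{diag}(2^{-j})$, $b_i=0$ and $x_1=u=(2^{-j}/j)_j$. By induction, the $j$th coordinate of $x_n$ is at least $(1-4^{-j})^{n-1}2^{-j}/j$. Choosing $j$ with $2n\le4^j<8n$ gives $\|x_n\|\ge n^{-1/2-o(1)}$. ∎

**Remark 4.1.** These theorems add to [3, 4, 7] in the following ways.

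(i) The choice $\sigma_n=1/((n+1)\log(n+1))$ is allowed in [4] and has $c=0$. Thus, for a constant weight $\gamma\ne1/2$, the source condition does not suffice to add the Landweber rate to [4, Theorem 3.1].

(ii) The loss is caused by the selection rule. In (4.1), every convex combination of $\Gamma_1$ and $\Gamma_2$ is invertible. So Landweber iteration with any fixed weights, or with either equation alone, has error $O(n^{-1/2})$ from the same starting point. The case $\gamma=0$ shows that the rate in [3] for two subspaces does not extend to two split constraints.

(iii) For small $\beta$, the loss takes doubly exponential time to appear. Let $\sigma_n=0$ and $x_1-x^*=\mathcal T^*y_1$. By Lemma 3.3(i),
$$\|x_n-x^*\|\le32\|y_1\|n^{-1/2}\quad\text{as long as }\log_2n\le\lfloor e^{1/(4C_0\beta)}\rfloor.$$
In the instance of Theorem 4.1, $\sqrt n\|x_n\|$ exceeds a given number $A\ge1$ once $\log n>e^{c_2/\beta}(\log A+c_2/\beta)$.

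## 5. Conclusions

We have analysed the largest–smallest residual rule for two linear split constraints under the source condition, with unit stepsize and no inertia. When $\sigma_n=o(1/n)$, the only constant weight that retains the exponent $1/2$ is $\gamma=1/2$. Every other weight in $(0,1)$ lowers it by $\exp(-\Theta(1/|\gamma-1/2|))$. An anchor $\sigma_n\sim c/n$ restores it once $c$ reaches the same exponential scale. We have not matched the constants $c_1$ and $c_2$, and our error estimate does not cover nonzero inertia or nonlinear constraints.
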